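\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\pre}{\mathtt{pre}}
\newcommand{\lot}{\mathtt{lot}}
\newcommand{\claim}{\mathtt{claim}}
\newcommand{\BEGIN}{\textsc{begin}}
\newcommand{\THIN}{\textsc{thin}}
\newcommand{\FIRE}{\textsc{fire}}
\newcommand{\WAIT}{\textsc{wait}}
\newcommand{\pick}{\mathrm{pick}}
\newcommand{\half}{\mathrm{half}}
\newcommand{\rep}[1]{\textbf{repeat}$^{#1}$}

\title{Constant-State Self-Stabilizing MIS in Polylogarithmic Time:\\
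All Graphs with a Tuned Coin, Regular Graphs with Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider anonymous finite automata on the vertices of an $n$-vertex graph of maximum degree $\Delta$. They start in arbitrary states, and in each synchronous round a vertex learns only which states occur among its neighbors. We give a process of this kind that computes a maximal independent set (MIS). Its number of states is an absolute constant, and its only parameter is the bias $1/\kappa$ of a coin. If $\kappa\geq\ln\Delta$, the process stabilizes in $\poly(\kappa)\cdot\log n$ rounds w.h.p.\ \emph{on every graph}. This is $\poly(\log n)$ for any $\kappa$ between $\ln\Delta$ and $\poly(\log n)$. Previous self-stabilizing algorithms for general graphs with such weak communication use a number of states that grows with the degree, the size or the diameter of the graph.

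If the degrees are not extremely uneven, no parameter is needed. For every fixed $0<\varepsilon\leq1$, a single finite automaton with fair coins stabilizes in $\poly(\log\Delta)\cdot\log n$ rounds w.h.p.\ on all graphs of minimum degree at least $\exp((\ln\Delta)^{\varepsilon})$, and in particular on all regular graphs. Whether one parameter-free automaton achieves polylogarithmic time on all graphs remains open.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph is a set of pairwise non-adjacent vertices that contains a neighbor of every other vertex. Computing one is the basic form of local symmetry breaking, and classical randomized algorithms do so in $O(\log n)$ rounds~\cite{Luby,ABI}. Cells in the developing nervous system of the fly solve the same problem~\cite{Fly}. Such agents have very little memory, exchange coarse signals, and cannot count on a coordinated start. One would like to know whether symmetry can be broken quickly under all three restrictions at once.

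We study this question in the following model. Every vertex holds a state from a finite set $Q$. In each round, all vertices apply the same rule to compute a new state from their own state, the \emph{set} of states of their neighbors, and private coins. This is the synchronous stone age model~\cite{EW} without counting. Equivalently, it is the beeping model~\cite{CK} with $|Q|$ channels and sender collision detection. The state of a vertex indicates whether it is in the output set. The process must be self-stabilizing~\cite{Dijkstra}: the initial states are arbitrary, and the \emph{stabilization time} is the first time from which the output set is an MIS and never changes.

Emek and Wattenhofer~\cite{EW} compute an MIS with a constant number of states in $O(\log^2n)$ rounds, starting from a designated initial state. Giakkoupis and Ziccardi~\cite{GZ} studied constant-state processes with arbitrary initial states. They gave an 18-state process with polylogarithmic stabilization time on $G_{n,p}$ random graphs. For a 2-state process they proved polylogarithmic bounds on cliques, on graphs of bounded arboricity or polylogarithmic degree, and on $G_{n,p}$ for a range of $p$. They conjectured that the 2-state process is this fast on every graph. Brinker, Emek and Louidor~\cite{BEL} refuted the conjecture with a polynomial lower bound.

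The known self-stabilizing algorithms for general graphs need growing memory, even when they are given information about the graph. With an upper bound $\bar\Delta\leq\poly(n)$ on the degrees, Giakkoupis, Turau and Ziccardi~\cite{GTZ} achieve $O(\log n)$ rounds using $\Theta(\log\bar\Delta)$ states. With an upper bound $\bar D$ on the diameter, Emek and Keren~\cite{EK} achieve $O((\bar D+\log n)\log n)$ rounds using $O(\bar D)$ states. The $O(\log^2n)$-round algorithm of~\cite{BEL} needs no such information, but it works in a stronger model, with a separate automaton at each end of each edge.

\subsection{Our Contribution}

Our first result is that memory need not grow at all. A constant number of states suffices on every graph, if the vertices have one suitably biased coin. A \emph{$\kappa$-coin}, for an integer $\kappa\geq2$, shows heads with probability $1/\kappa$.

\begin{theorem}\label{thm:all}
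There is a process with a constant number of states, independent of $\kappa$, in which each vertex flips $O(1)$ fair coins and $O(1)$ $\kappa$-coins per round, with the following property. On every $n$-vertex graph whose maximum degree satisfies $\ln\Delta\leq\kappa$, its stabilization time is $\poly(\kappa)\cdot\log n$ w.h.p.
\end{theorem}

Given any bound $\bar\Delta$ with $\Delta\leq\bar\Delta\leq2^{\poly(\log n)}$, let $\kappa$ be the smallest power of two that is at least $\ln\bar\Delta$. The stabilization time is then $\poly(\log n)$, and a $\kappa$-coin is the conjunction of $O(\log\log\bar\Delta)$ fair bits. We know of no earlier constant-state self-stabilizing MIS algorithm in this model that takes polylogarithmic time on all graphs, with or without a degree bound.

Our second result needs neither a biased coin nor a bound on $n$ or $\Delta$. Instead, it makes a mild assumption on the degrees.

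\begin{theorem}\label{thm:regular}
For every $0<\varepsilon\leq1$ there is a process with a constant number of states, in which each vertex flips $O(1)$ fair coins per round, with the following property. On every $n$-vertex graph with maximum degree $\Delta$ and minimum degree at least $\exp((\ln\Delta)^\varepsilon)$, its stabilization time is $\poly(\log\Delta)\cdot\log n$ w.h.p. The process and the constants depend only on $\varepsilon$.
\end{theorem}

With $\varepsilon=1/2$, one automaton handles all regular graphs, all graphs of minimum degree $\Delta^{\Omega(1)}$, and $G_{n,p}$ for $np\geq30\ln n$. (On graphs of bounded degree it takes $O(\log n)$ rounds, by Lemma~\ref{lem:output}.) Unlike the random graph analysis in~\cite{GZ}, the proof uses nothing about expansion, common neighborhoods or diameter.

Both results are cases of Theorem~\ref{thm:main} below. They show what is possible in principle: the number of states and the exponents are very large constants, and the process uses many channels rather than one. We do not settle whether a single automaton with fair coins is fast on graphs with arbitrary degrees.

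\subsection{Analysis Overview and Techniques}

A vertex with constant memory cannot tell apart competitions that started at different times in its neighborhood. If it waits until they are over, a stream of new competitions can keep it waiting. If neighbors wait for each other, as in~\cite{EW}, an arbitrary initial configuration can make them wait in a cycle. In our process every activity expires on its own, and we show that the stream of new activities dries up. There are four ingredients.

\emph{Neighbors as timers.} A vertex marks all its neighbors, and each mark is then erased with probability $1/\kappa$ per step. At a vertex of degree $d$, the last mark lasts about $\kappa\ln d$ steps. Similar timers appear in~\cite{EW,EK,GZ}. We rely on their very light lower tail: the probability of ending much too early is $e^{-\sqrt d}$. Vertices whose degree is too small for this bound to help are handled by a simple lottery.

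\emph{Leaders that cover everyone they delayed.} Undecided vertices elect temporary local leaders by a variant of Luby's algorithm. A participant keeps vertices within distance 2 from starting an election, but it soon has a leader within distance 4. A leader \emph{covers} the vertices within distance 6. Hence an undecided vertex is soon covered, whether or not it ever gets to participate. Covered vertices start no elections.

\emph{Sweeps.} A leader uses its neighbors as counters, as leaders do in population protocols~\cite{AADFP,AAE}. It broadcasts \emph{sweeps}. These are instruction sequences that make a memoryless listener try to join the MIS with probabilities $2^{-i},2^{-i+1},\dots,1$, and give up when a neighbor tries. This doubling schedule comes from~\cite{MW,Beep}, where each vertex stores its own probability. Here adjacent vertices may follow different leaders at unrelated speeds. We show that nevertheless the probability of a successful attempt near a vertex is essentially at least half the probability of any attempt.

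\emph{Fading.} A vertex can follow a sweep only if it hears a single leader, and it may be covered by many. Each leader therefore halves its broadcast probability again and again, very slowly, before it resigns. New leaders may raise the total broadcast rate near a vertex at any time. But before the vertex ceases to be covered, that rate must pass slowly through a range in which sweeps are heard alone. So a vertex is almost never released while still undecided. It follows that elections stop, the last leaders resign, and all vertices are decided.

\paragraph{Roadmap.}
Section~\ref{sec:process} defines the process and gives its basic properties. Section~\ref{sec:election} analyzes the elections, and Section~\ref{sec:sweeps} the sweeps. Section~\ref{sec:main} proves the main theorem. Two routine proofs are in Appendix~\ref{app:proofs}, and further related work is in Appendix~\ref{app:related}.

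\paragraph{Notation.}
The graph $G=(V,E)$ is finite and simple, and we assume $\Delta\geq3$. We write $N(v)$ for the set of neighbors of $v$, and $N^+(v)=N(v)\cup\{v\}$. The vertices \emph{within distance $r$} of $v$ include $v$. \emph{Time $t$} is the end of round $t$, and $\log$ has base 2. W.h.p.\ means with probability $1-O(n^{-2})$.

\section{The Fading MIS Process}\label{sec:process}

Fix $0<\varepsilon\leq1$, and let
\[
a=\lceil3/\varepsilon\rceil+1,\qquad h=2a,\qquad m=h(h+4),\qquad b=2a^2+3a+1.
\]
The integer $c$ is a large constant that depends only on $\varepsilon$ and is chosen last.

We use two primitives. A vertex performs a \emph{\textbf{trial}} on one of its bits by flipping a $\kappa$-coin. On heads the trial \emph{hits}, and the bit is set to $0$. Second, for $r\leq6$, a vertex can learn in round $t$ whether some vertex within distance $r$ had a given property at time $t-r$. For this, each vertex keeps relay bits $y_1,\dots,y_5$, and sets $y_i$ to the disjunction of the previous values of $y_{i-1}$ over its closed neighborhood, where $y_0$ indicates the property. These bits, and a vertex's record of its own last few rounds, are correct after 10 rounds.

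The \emph{fading MIS process} consists of the four sub-processes below, which run in parallel.

\begin{definition}[Output]\label{def:output}
Each vertex has bits $\inn$, $\pre$, $\lot$ and $\claim$. The output set $I_t$ consists of the vertices with $\inn=1$ at time $t$. Vertex $v$ is \emph{\textbf{free}} at time $t$ if $N^+(v)\cap I_t=\emptyset$. In every round, $\lot$ is set to $1$ with probability $\kappa^{-c}$ and to $0$ otherwise. A vertex \emph{claims} when $\claim=1$; this bit is set in Definition~\ref{def:listen}. Vertex $v$ \emph{wins the lottery} at time $t$ if at that time it is free, it has $\lot=1$, and no neighbor has $\lot=1$ or $\pre=1$. At time $t+1$,
\begin{itemize}[nosep]
\item $v$ has $\pre=1$ iff at time $t$ it is free and claims, and no neighbor claims or has $\pre=1$;
\item $v$ has $\inn=1$ iff $N(v)\cap I_t=\emptyset$, and at time $t$ it has $\inn=1$, has $\pre=1$, or wins the lottery.
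\end{itemize}
\end{definition}

Independently of these bits, a vertex may be a \emph{\textbf{contender}}, and it may be a \emph{\textbf{leader}}. A maximal time interval in which a vertex is a contender is an \emph{\textbf{episode}}, and one in which it is a leader is a \emph{\textbf{term}}. A vertex is \emph{\textbf{covered}} when there is a leader within distance $6$ of it.

\begin{definition}[Election]\label{def:election}
\leavevmode
\begin{enumerate}[(E1)]
\item A vertex that is not a contender at time $t-1$ starts an episode at time $t$ if it is free at time $t-1$, no vertex within distance $2$ is a contender at time $t-2$, and it is not covered at time $t-6$.

\item Contenders have \emph{beats} of levels $0,\dots,m$. A contender has a $0$-beat at every time. At the first time of an episode it has a $j$-beat for every $j$. At a later time $t$ it has a $j$-beat, $j\geq1$, if it had none in $[t-4,t-1]$, and either no neighbor has a $j$-mark at time $t-1$, or some vertex within distance $2$ had a $j$-beat at time $t-2$. An $m$-beat other than the initial one ends the episode.

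\item Every vertex $w$, free or not, has a mark bit for each $j\in\{1,\dots,m\}$. If a neighbor has a $j$-beat at time $t-1$, then $w$ has a $j$-mark at time $t$. Otherwise, if a neighbor has a $(j-1)$-beat at time $t-1$, then $w$ performs a trial on its $j$-mark in round $t$.

\item At the start of an episode, $v$ becomes a \emph{candidate}. At a later $h$-beat, at time $t$, it applies the first of the following cases that fits.
\begin{itemize}[nosep]
\item If $v$ was a candidate at time $t-1$, the episode ends. Moreover $v$ is \emph{promoted}, i.e., it becomes a leader at time $t$, unless there was a leader within distance $2$ at time $t-2$.
\item If during this episode $v$ has received the signal that there is a leader within distance $4$, the episode ends.
\item Otherwise $v$ becomes a candidate again.
\end{itemize}
An episode that ends at time $t$ includes $t$, but $v$ is not a candidate at that time.

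\item A candidate shows heads at the first 10 times after becoming one, counting the time of the beat. At each later time $t$ it shows a fresh fair coin $\phi_t(v)$. If it showed tails at time $t-2$, while a vertex within distance $2$ showed heads, it stops being a candidate at time $t$. It remains a contender.
\end{enumerate}
\end{definition}

Next we describe how a leader computes. Every vertex, free or not, has a constant number of register bits. For a leader $y$, \emph{register} $Y$ is the set of neighbors of $y$ whose bit $Y$ is $1$. A step takes two rounds. The leader displays a command for one round, its neighbors apply the command to their own bits, and the leader then sees which registers are empty. A command may assign to a register a Boolean combination of registers, order a trial on a register bit, or compute $\half(Y)$, which keeps each element of $Y$ independently with probability $1/2$. A vertex adjacent to two leaders with different program states executes nothing and shows an \emph{alarm} for one round. A leader that sees an alarm resigns. We use three macros.
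\begin{itemize}
\item A \emph{loop} has a register $X$ of its own. It sets $X\gets N(y)$, and while $X\neq\emptyset$ it executes its body and then orders a trial on $X$.
\item \rep{k} stands for $ak$ nested loops around the same body.
\item $\pick(Y)$ sets $C\gets Y$, runs \rep{1} \{$C'\gets\half(C)$; if $C'\neq\emptyset$ then $C\gets C'$\}, and returns $C$. This is a subset of $Y$, which is nonempty if $Y$ is.
\end{itemize}

\begin{definition}[Leader Program]\label{def:program}
A promoted vertex $y$ runs the following program from its first line.
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\qquad\=\kill
\>$F\gets\emptyset$\\
\>\rep{1} \quad(each iteration is a \emph{stage})\\
\>\>\rep{6b} \quad(each iteration is a \emph{slot})\\
\>\>\>the slot is \emph{on} iff $\half(F)=\emptyset$\\
\>\>\>$A\gets\emptyset$;\quad \rep{1} \{$A\gets A\cup\pick(N(y)\setminus A)$\}\\
\>\>\>send \BEGIN\\
\>\>\>\rep{a+1}\\
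\>\>\>\>$B\gets A$\\
\>\>\>\>\rep{a+1} \{if $B\neq\emptyset$ then \{$B\gets B\setminus\pick(B)$; send \THIN\}\}\\
\>\>\>\>send \FIRE;\quad $A\gets A\setminus\pick(A)$\\
\>\>$F\gets F\cup\pick(N(y)\setminus F)$\\
\>resign
\end{tabbing}
A slot \emph{starts} in the round in which $\half(F)$ is drawn. In a slot that is on, ``send'' shows the symbol for one round, and $y$ shows \WAIT\ at all other times from \BEGIN\ to the end of the slot. This sequence of symbols is a \emph{\textbf{sweep}}. At all other times $y$ shows no symbol.
\end{definition}

\begin{definition}[Listening]\label{def:listen}
Let $S_t(z)$ be the set of symbols shown at time $t-6$ by leaders within distance $6$ of $z$. Vertex $z$ \emph{listens} at time $t$ iff all of the following hold:
\begin{itemize}[nosep]
\item $|S_t(z)|=1$;
\item at time $t-1$, $z$ is free and no vertex of $N^+(z)$ claims or has $\pre=1$;
\item $S_t(z)=\{\BEGIN\}$, or $z$ listened at time $t-1$.
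\end{itemize}
A listening vertex processes the symbol using one bit, its \emph{ticket}. On \BEGIN\ it sets the ticket to $1$. On \THIN\ it sets the ticket to $0$ with probability $1/2$. On \FIRE\ it claims iff the ticket is $1$, and then sets the ticket to $1$. On \WAIT\ it does nothing. A vertex claims at no other time.
\end{definition}

The program has constant length and nesting depth. Thus the state set is finite and depends only on $\varepsilon$, and each vertex flips $O(1)$ fair coins and $\kappa$-coins per round.

\begin{theorem}\label{thm:main}
For every $0<\varepsilon\leq1$ there is a constant $c$ such that the following holds for every integer $\kappa\geq2$. The fading MIS process stabilizes with probability $1$ on every graph. If
\begin{equation}\label{eq:cond}
\kappa\ln\deg(v)\geq(\ln\Delta)^\varepsilon\quad\text{for every vertex $v$ with $\deg(v)>\kappa^c$},
\end{equation}
then from any initial states its stabilization time is $O((\kappa\log\Delta)^c\log n)$ w.h.p.
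\end{theorem}

Theorem~\ref{thm:all} is the case $\varepsilon=1$, $\kappa\geq\ln\Delta$, where~\eqref{eq:cond} always holds. Theorem~\ref{thm:regular} is the case $\kappa=2$.

\subsection{Basic Properties of the Fading MIS Process}\label{sec:basic}

Call a vertex \emph{\textbf{clear}} at time $t$ if it is free and no neighbor claims, has $\pre=1$, or wins the lottery at that time. The first lemma holds on every graph. Its proof is in Appendix~\ref{app:output}.

\begin{lemma}\label{lem:output}
Let $t\geq2$ and $p=\kappa^{-c}$.
\begin{enumerate}[(a),nosep]
\item $I_t$ is independent and $I_t\subseteq I_{t+1}$.
\item If $z$ claims and is clear at time $t$, then $z\in I_{t+2}$.
\item A vertex of degree $d$ is free at time $2d+k+2$ with probability at most $(1-p(1-p)^d)^k$.
\end{enumerate}
\end{lemma}

So a vertex that stops being free never becomes free again, and the process has stabilized once no vertex is free. Call a vertex \emph{\textbf{large}} if its degree exceeds $\kappa^c$. By (c), after $O(\kappa^c\log n)$ rounds all free vertices are large w.h.p.

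\paragraph{Conventions.}
From here on we assume that~\eqref{eq:cond} holds and that large vertices exist. We shift the clock so that time $0$ is a time, at least 10 rounds into the execution, at which all free vertices are large. Probabilities are conditional on the execution up to then, about which we assume nothing else. Episodes and terms in progress at time $0$ are regarded as starting at time $0$.

Let $\delta$ be the smallest degree of a large vertex, and let
\[
s=\lfloor(\kappa\ln\delta)/4\rfloor,\qquad\sigma=s^a,\qquad L=(2\sigma)^m,\qquad D=\sigma^b.
\]
Until the final paragraph of Section~\ref{sec:main}, implicit constants depend on $\varepsilon$ but not on $c$. A quantity is \emph{polynomial} if it is at most $\sigma^{O(1)}$. Since $\Delta\geq\delta>\kappa^c\geq2^c$, taking $c$ large makes $s$ and $\Delta$ as large as we need. By~\eqref{eq:cond} we have $s\geq\max\{\kappa,(\ln\Delta)^\varepsilon/5\}$, and hence
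\begin{equation}\label{eq:sigma}
\sigma\geq\kappa\ln^2\Delta.
\end{equation}
Also $\sigma\leq(\delta^{1/c}\ln\delta)^a$, so for large $c$, $\delta$ exceeds each of the polynomial quantities that appear below.

A probability is \emph{negligible} if it is at most $e^{-\Omega(\ln^2\Delta)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. A union of $\Delta^{O(1)}$ events of negligible probability has negligible probability. In particular, we can take union bounds over a ball of constant radius and polynomially many times.

A \emph{\textbf{timer}} consists of a vertex $v$, a time $t$, and one type of mark or loop bit. For each $w\in N(v)$, list the outcomes of the trials that $w$ performs on that bit after time $t$, and extend the list by fresh coins if it is finite. The timer is \emph{slow} if some list has no hit among its first $\sigma$ entries. It is \emph{fast} if every list has a hit among its first $s$ entries. The next lemma is proved in Appendix~\ref{app:timer}.

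\begin{lemma}\label{lem:timer}
A given timer is slow with negligible probability. A given timer of a large vertex is fast with probability at most $e^{-\sqrt\delta}$.
\end{lemma}

We now show that episodes and terms expire, whatever state they are found in.

\begin{lemma}\label{lem:expire}
There is a polynomial quantity $P\geq10L$ such that for any vertex $v$ and time $t\geq0$, the following hold w.o.p.
\begin{enumerate}[(a),nosep]
\item For each $j\leq m$, any $(2\sigma)^j$ consecutive times in $[t,t+L]$ that lie in one episode of $v$ include a $j$-beat of $v$. In particular, an episode of $v$ in progress at time $t$ ends by time $t+L$.
\item A term of $v$ in progress at time $t$ ends by time $t+P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that no timer of $v$ with time in $[t,t+P]$ is slow.

(a) We use induction on $j$; the case $j=0$ is trivial. Suppose that $v$ has no $j$-beat in an interval $[t_1,t_2]$ as in the statement. By (E2), no vertex within distance $2$ of $v$ has a $j$-beat in $[t_1+2,t_2-2]$. So no neighbor of $v$ receives a new $j$-mark in rounds $t_1+3,\dots,t_2-1$. By induction, $v$ has at least $2\sigma-4\geq\sigma$ beats of level $j-1$ in $[t_1+2,t_2-2]$. Each of them makes all neighbors perform a trial on their $j$-marks. Thus no neighbor has a $j$-mark at time $t_2-1$, and $v$ has a $j$-beat at time $t_2$, a contradiction.

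(b) Until a neighbor shows an alarm, which makes $v$ resign, the neighbors execute exactly the commands of $v$. So every execution of a loop, including one in progress at time $t$, finishes within $\sigma+1$ further iterations. As the nesting depth is constant, the program ends in polynomial time.
\end{proof}

\section{Analysis of the Elections}\label{sec:election}

We first show that the beats of an episode that starts late enough are far apart, and are nearly simultaneous with those of nearby contenders. We then show that such an episode has a leader nearby, and that late leaders run their program as intended.

\subsection{Properties of the Beats}

Two distinct episodes are \emph{\textbf{linked}} if their vertices are within distance $2$ and their start times differ by at most $1$. If the vertices are within distance $2$ and the start times differ by more, then by (E1) the earlier episode ends at least three rounds before the later one starts. This has two consequences for an episode that starts after time $2$. All beats and coins that it receives come from itself or from linked episodes. And it is linked to at most one episode per vertex, so to at most $\Delta^2$ episodes.

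Let $T^j_k(e)$ be the time of the $k$-th $j$-beat of episode $e$, where the initial beat has number $0$.

Fix a vertex $v_0$ and a time $t_0\geq2L$. The next two lemmas concern the episode $e_0$ of $v_0$ that starts at time $t_0$, and hold vacuously if there is none. Let $\rho(e)$ be the distance from $e_0$ to $e$ in the graph of links. A beat of $e$ at time $t$ is \emph{relevant} if $t+2\rho(e)\leq t_0+L$.

\begin{lemma}\label{lem:beats}
W.o.p., the following hold for every relevant beat, at time $t=T^j_k(e)$, with $j\geq1$.
\begin{enumerate}[(a),nosep]
\item If $k\geq1$, then $t-T^j_{k-1}(e)\geq s^{j/2}$.
\item Every episode linked to $e$ has its $k$-th $j$-beat by time $t+2$, or ends before time $t+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
An episode $e$ starts no earlier than $t_0-\rho(e)$. If it has a relevant beat, then $\rho(e)\leq L$ and $e$ starts at time $L$ or later. So its vertex is large, by (E1), and lies within distance $2L$ of $v_0$. Assume that no mark timer of such a vertex with time in $[t_0-L,t_0+L]$ is fast. This fails with probability at most $\Delta^{2L+1}(2L+1)m\,e^{-\sqrt\delta}$, which is negligible because $\delta\geq(L\sigma)^4$.

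We use induction on $j$, and for fixed $j$ on $t$, and omit the superscript $j$. For $k=0$, (b) follows from the definition of a link. Let $k\geq1$, let $v$ be the vertex of $e$, and let $t'=T_{k-1}(e)$. Note that $t'\leq t-5$. To prove (a), we consider the two possible causes of the beat in (E2).

\emph{Case 1: no neighbor of $v$ has a $j$-mark at time $t-1$.}
All neighbors have one at time $t'+1$. Since the timer is not fast, some neighbor performed more than $s$ trials in rounds $t'+2,\dots,t-1$. For $j=1$ this proves (a). For $j\geq2$, there are more than $s$ times in $[t'+1,t-2]$ at which a vertex within distance $2$ of $v$ has a $(j-1)$-beat. By (E2), each of these times is within two rounds of a $(j-1)$-beat of $e$. So $e$ has at least $s/5$ such beats in $[t'-1,t]$. By induction,
\[
t-t'+1\geq(s/5-1)\,s^{(j-1)/2}\geq s^{j/2}+1.
\]

\emph{Case 2: a linked episode $f$ has a $j$-beat at time $t-2$.}
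This beat is relevant; say it is beat number $k'$ of $f$. If $k'<k$, then (b) for beat $k'$ of $e$ gives $t-2\leq t'+2$, which is false. So $T_k(f)\leq t-2$. Applying (a) to beat $k$ of $f$ and (b) to beat $k-1$ of $f$, we get
\[
t\geq T_k(f)+2\geq T_{k-1}(f)+2+s^{j/2}\geq t'+s^{j/2}.
\]

For (b), let $f$ be linked to $e$ and still in progress at time $t+2$. By induction and (a), $T_{k-1}(f)\leq t'+2\leq t-3$. If $f$ has not had its $k$-th beat before time $t+2$, then the beat of $e$ causes it at time $t+2$.
\end{proof}

\subsection{Properties of the Leaders}

\begin{lemma}\label{lem:elect}
W.o.p., if an episode of $v_0$ starts at time $t_0\geq2L$, then there is a leader within distance $4$ of $v_0$ at some time in $[t_0-4,t_0+L]$.
\end{lemma}

\begin{proof}
Write $T_k=T^h_k$. An episode $e$ \emph{takes part in phase $k$} if it is a candidate at time $T_k(e)$. The phase lasts until the next $h$-beat or the end of $e$. Let $\Gamma_k$ be the graph of links on the episodes that take part in phase $k$, so $\Gamma_{k+1}\subseteq\Gamma_k$. Let $r=\lceil\log(\Delta^2+1)\rceil$ and $K=(r+1)\sigma^2\leq\sigma^3$.

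\emph{Winning a phase.}
Let $e$ be in phase $k$ at time $t=T_k(e)+4$. For an episode $f$ that is in phase $k$ at time $t$, let $N[f]$ consist of $f$ and the episodes linked to $f$ that are in phase $k$ at that time. Let $d=|N[e]|$. The phase is \emph{favorable} for $e$ if $|N[f]|\leq2d$ for all $f\in N[e]$, and the previous phase of $e$, if any, lasted at least $\sigma$ rounds.

In a favorable phase, choose $\beta$ with $6d\leq2^\beta<12d$. We say that $f\in N[e]$ \emph{wins for $e$} if its coins $\phi$ are heads throughout $[t+1,t+\beta+14]$, and every other episode in $N[e]\cup N[f]$ has at least one tails in $[t+11,t+\beta+10]$. Here we regard the coins $\phi$ as flipped by all vertices in all rounds. At most one episode wins for $e$. So, given the execution up to time $t$, there is a winner with probability at least
\[
d\cdot2^{-\beta-14}\,(1-3d\,2^{-\beta})\geq2^{-19}.
\]
As $\beta+14<\sigma$, the outcome is determined before the next favorable phase. Call $e$ \emph{unlucky} if it has at least $\sigma^2-1$ favorable phases, and the first $\sigma^2-1$ of them have no winner. For a given vertex and start time, this has probability $e^{-\Omega(\sigma^2)}$. For episodes with $\rho(e)\leq r$ there are at most $\Delta^{2r+1}(2r+1)=e^{O(\ln^2\Delta)}$ possible vertices and start times. So, by~\eqref{eq:sigma}, w.o.p.\ none of them is unlucky.

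Assume this, together with Lemma~\ref{lem:expire}(a) for $v_0,t_0$ and Lemma~\ref{lem:beats}. The rest of the proof is deterministic. Each phase of $e_0$ lasts at most $(2\sigma)^h$ rounds. We only consider episodes with $\rho(e)\leq r+3$ and times up to $t_0+2K(2\sigma)^h$, and there all beats are relevant. Since $s^{m/2}=\sigma^{h+4}$, none of these episodes is ended by an $m$-beat in this period. Their phases last at least $s^{h/2}=\sigma$ rounds, and the $k$-th $h$-beats of linked episodes are at most two rounds apart.

If $e_0$ does not take part in phase $K$, then it is ended by (E4), and each way in which this can happen provides the required leader. We suppose that $e_0\in\Gamma_K$ and derive a contradiction. Let $B_k(i)$ be the ball of radius $i$ around $e_0$ in $\Gamma_k$.

\emph{The effect of a winner.}
Let $k\leq K-2$ and $e\in B_{k+2}(r)$. We show that no episode wins for $e$ in phase $k$. All episodes within distance $2$ of $e$ in $\Gamma_k$ begin phase $k$ in $[t-8,t]$, where $t=T_k(e)+4$. So $N[e]$ and the sets $N[f]$, $f\in N[e]$, are the closed neighborhoods in $\Gamma_k$.

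Suppose that $f$ wins. By (E5), it shows heads from $T_k(f)$ to $t+\beta+14$, and all its neighbors in $\Gamma_k$ stop being candidates by time $t+\beta+12$. The other episodes linked to $f$ have ended by time $t$. By Lemma~\ref{lem:beats}(b), $f$ has its next $h$-beat at a time $t'$ within two rounds of $T_{k+1}(e)$, and no linked episode is a candidate again before time $t'-2$. So $f$ is still a candidate at time $t'-1$. By (E4), there is a leader within distance $2$ of its vertex at time $t'-2$ or $t'$. This leader is within distance $4$ of the vertex of $e$, which receives the signal during phase $k+1$. Then $e$ does not take part in phase $k+2$, a contradiction.

\emph{Halving the degrees.}
Let $k_i=i\sigma^2$. We show by induction on $i\leq r+1$ that every $e\in B_{k_i}(r+1-i)$ has a closed neighborhood of size at most $2^{r-i}$ in $\Gamma_{k_i}$. For $i=0$ this holds by the choice of $r$. Suppose it holds for $i$, and that some $e\in B_{k_{i+1}}(r-i)$ has a closed neighborhood of size greater than $2^{r-i-1}$ in $\Gamma_{k_{i+1}}$. For $k_i\leq k\leq k_{i+1}-2$, the closed neighborhood of $e$ in $\Gamma_k$ is at least as large. It lies in $B_{k_i}(r+1-i)$, so its members have closed neighborhoods of size at most $2^{r-i}$. Hence these $\sigma^2-1$ phases are favorable for $e$. But no phase up to $k_{i+1}-2$ has a winner for $e$. So $e$ is unlucky, contrary to our assumption.

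For $i=r+1$, we obtain that the closed neighborhood of $e_0$ in $\Gamma_K$ has size at most $1/2$. This is the desired contradiction.
\end{proof}

We say that a term \emph{\textbf{errs}} at the first time at which one of the following is true:
\begin{itemize}[nosep]
\item it started at time $0$, or its vertex is not large;
\item there is another leader within distance $2$, or a neighbor shows an alarm;
\item a loop ends after fewer than $s$ iterations, or begins iteration $\sigma+1$;
\item a call of $\pick$ returns more than one vertex.
\end{itemize}

\begin{lemma}\label{lem:noerr}
For any vertex $v$ and time $t\geq4L$, w.o.p.\ no term of $v$ that starts at time $t$ ever errs.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{lem:expire} and~\ref{lem:beats} to all vertices within distance $2$ of $v$ and all times in $[t-L-2,t+1]$. Then every promotion of such a vertex in $[t-1,t+1]$ concludes an episode that started after time $2L$, and whose last phase lasted at least $\sigma$ rounds. In particular $v$ is large.

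Let $u\neq v$ be within distance $2$ of $v$, and a leader at some time between $t-1$ and the end of the term. By (E4), $u$ was not a leader at time $t-2$, and it cannot be promoted from time $t+2$ until the term is over. So it was promoted in $[t-1,t+1]$. Both $u$ and $v$ stayed candidates throughout their last phases. By (E5), their coins $\phi$ agreed at all times in $[t-\sigma+11,t-4]$, which has negligible probability. So w.o.p.\ there is no such $u$, and therefore no alarm.

The term lasts at most $P$ rounds. By Lemma~\ref{lem:timer}, w.o.p.\ all its loops make between $s$ and $\sigma$ iterations. A call of $\pick$ then makes at least $\sigma$ iterations. Two vertices both survive an iteration only if their coins agree, so the call returns more than one vertex with probability at most $\Delta^22^{-\sigma}$.
\end{proof}

Until a term errs, \rep{k} makes between $\sigma^k$ and $\sigma^{ak}$ iterations. Since $\delta>\sigma^a$, the sets $N(y)\setminus A$ and $N(y)\setminus F$ are nonempty. The following properties, valid until the term errs, can now be read off Definition~\ref{def:program}.
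\begin{enumerate}[(P1)]
\item Any $D$ consecutive times of the term include the start of a slot. (A slot and the subsequent update of $F$ take $O(\sigma^{2a(a+1)+a})$ rounds.)
\item Each stage lasts at least $D^6$ rounds, and the leader completes at least $\sigma$ stages before it resigns.
\item A slot that starts after exactly $\ell$ completed stages is on with probability $2^{-\ell}$, given the past.
\item In a sweep, the numbers of \THIN\ symbols that precede the successive \FIRE\ symbols, counted since the previous \FIRE\ or \BEGIN, are $i,i-1,\dots,1,0,\dots,0$ for some $i\geq\sigma$. The \FIRE\ symbols are at least two rounds apart.
\end{enumerate}

\section{Analysis of the Sweeps}\label{sec:sweeps}

\subsection{From Claims to Progress}

A \emph{run} of a vertex begins when it processes \BEGIN, and lasts until it stops listening or processes the next \BEGIN. A \emph{firing} is a time at which it processes \FIRE. The \emph{exponent} of a firing is the number of \THIN\ symbols processed since the previous firing or the beginning of the run.

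Fix a time $t_0$. A firing is \emph{\textbf{proper}} if its run began after $t_0$, and the firings of that run, up to and including this one, satisfy two conditions. The first has exponent at least $\sigma$. Each later one occurs at least two rounds after its predecessor, with an exponent smaller by at most $1$.

The next lemma makes no assumption on how the runs of different vertices are timed.

\begin{lemma}\label{lem:claims}
Condition on the execution up to time $t_0$. Let $x\in V$ and $W\geq1$, and let $\pi$ be the probability that some vertex of $N^+(x)$ claims at a proper firing in $(t_0,t_0+W]$. Then
\[
\pi\leq2\Pr[x\text{ is not free at time }t_0+W+2]+(\Delta+1)W2^{-\sigma}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H_t$ consist of all states up to time $t$, except for the tickets after time $t_0$ and the $\claim$ bits at time $t$. A ticket affects nothing until the next firing, at which it is reset. So, given $\mathcal H_t$, the claims at time $t$ are independent, and a proper firing with exponent $i$ yields a claim with probability $2^{-i}$.

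For $z\in N^+(x)$ and $t\in(t_0,t_0+W]$, let $p_t(z)$ be this probability if $z$ has a proper firing at time $t$, and $0$ otherwise. Let $\tau$ be the first time at which a vertex of $N^+(x)$ claims at a proper firing. By a union bound,
\[
\pi\leq\sum_{z,t}\Exp\big[p_t(z)\,\mathbf 1\{\tau\geq t\}\big].
\]

Firings that are first in their run contribute at most $(\Delta+1)W2^{-\sigma}$. We charge any other proper firing of $z$, at a time $t\leq\tau$, to its predecessor, at time $t'\leq t-2$. We have $p_t(z)\leq2p_{t'}(z)$ and $\tau>t'$. Since $z$ listens at time $t'+1$, it is free at time $t'$, and no neighbor claims or has $\pre=1$ then. Since it listens at time $t'+2$, no neighbor wins the lottery at time $t'$. So $z$ is clear at time $t'$. Each firing is charged at most once, hence
\begin{equation}\label{eq:charge}
\pi\leq(\Delta+1)W2^{-\sigma}+2\sum_{z,t}\Exp\big[p_t(z)\,\mathbf 1\{\tau>t\text{ and $z$ is clear at time $t$}\}\big].
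\end{equation}

Let $\mathcal E_{z,t}$ be the event that $\tau\geq t$, that $z$ is clear at time $t$, and that no other vertex of $N^+(x)$ claims at a proper firing at time $t$. It contains the event in~\eqref{eq:charge}, and given $\mathcal H_t$ it is independent of whether $z$ claims. So the $(z,t)$ term of the sum is at most
\[
\Pr[\mathcal E_{z,t}\text{ holds and $z$ claims at a proper firing at time $t$}].
\]
These events are pairwise disjoint, because each of them determines $\tau=t$ and the vertex $z$. By Lemma~\ref{lem:output}(b), each implies $z\in I_{t+2}$, so that $x$ is not free at time $t_0+W+2$.
\end{proof}

\subsection{The Effect of Fading}

Fix a vertex $x$ and a time $t_1\geq1$. Let $\zeta$ be the first time $t\geq t_1$ such that either
\begin{itemize}[nosep]
\item $t>t_1$ and a vertex within distance $6$ of $x$ is promoted at time $t$, or
\item a term of a vertex within distance $7$ of $x$ that intersects $[t_1,t]$ has erred by time $t$.
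\end{itemize}
This is a stopping time, possibly infinite.

\begin{lemma}\label{lem:fade}
The following event has negligible probability: a vertex within distance $6$ of $x$ is promoted at time $t_1$, and at some time $t_2\in(t_1,\zeta)$, $x$ is free and not covered.
\end{lemma}

\begin{proof}
Suppose there is such a promotion. Let $\ell_t(y)$ be the number of stages that leader $y$ has completed by time $t$. Define the \emph{load}
\[
\Lambda(t)=\sum_y2^{-\ell_t(y)},
\]
where the sum is over the leaders within distance $6$ of $x$ at time $t$. Then $\Lambda(t_1)\geq1$, and $\Lambda$ is non-increasing on $[t_1,\zeta)$. By (P2), in fewer than $D^6$ rounds a leader completes at most one stage, and it resigns only if it had already completed $\sigma-1$ stages. So
\[
\Lambda(t')\geq\Lambda(t)/2-\Delta^72^{1-\sigma}\qquad\text{for }t_1\leq t\leq t'<\min\{\zeta,\,t+D^6\}.
\]
Let $\lambda=D^{-3}$, and let $t^*$ be the first time after $t_1$ with $\Lambda(t^*)\leq\lambda$. Taking $t=t^*-1$ above and using~\eqref{eq:sigma}, we obtain
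\begin{equation}\label{eq:load}
\lambda/3\leq\Lambda(t')\leq\lambda\qquad\text{for all }t'\in[t^*,t^*+5D^5]\text{ with }t'<\zeta.
\end{equation}
On the event of the lemma we have $\Lambda(t_2)=0$, and so $t^*+5D^5<t_2<\zeta$.

Divide $[t^*,t^*+5D^5]$ into $D^4$ windows of length $5D$. We prove the following for each window $[t_0,t_0+5D]$, conditionally on any execution up to time $t_0$ in which $\zeta>t_0$:
\begin{equation}\label{eq:window}
\Pr[\zeta\leq t_0+5D,\text{ or $x$ is not free at time }t_0+5D]\geq\lambda/100.
\end{equation}
The event of the lemma then has probability at most $(1-\lambda/100)^{D^4}\leq e^{-D/100}$, which is negligible. In proving~\eqref{eq:window} we may assume that $\Pr[\zeta\leq t_0+5D]<\lambda/100$.

\emph{A single slot is on.}
Consider the terms counted in $\Lambda(t_0)$. Let $M$ be the number of their slots that are on and start in $(t_0,\min\{\zeta,t_0+5D\}]$. Let $M'$ be the number of those that start in $(t_0+2D,t_0+3D]$. Before time $\zeta$, these leaders have disjoint neighborhoods. So by (P3), given the past, the slots that start in a round $t\leq\zeta$ are on independently, with probabilities that sum to at most $\lambda$. It follows that $\Exp[M(M-1)]\leq(5D\lambda)^2$.

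If $\zeta>t_0+5D$, then by (P1) every leader counted in $\Lambda(t_0+3D)$ starts a slot in $(t_0+2D,t_0+3D]$. By~\eqref{eq:load}, the conditional probabilities that these slots are on sum to at least $\lambda/3$. Thus $\Exp[M']\geq(\lambda/3)(1-\lambda/100)\geq\lambda/4$. Since $\mathbf 1\{M=M'=1\}\geq M'-M(M-1)$, we get
\begin{equation}\label{eq:single}
\Pr[M=M'=1\text{ and }\zeta>t_0+5D]\geq\frac\lambda4-\frac{25\lambda}D-\frac\lambda{100}\geq\frac\lambda5.
\end{equation}
Suppose that the event in~\eqref{eq:single} occurs.

\emph{Late firings are proper.}
Let $z\in N^+(x)$ have a firing at a time $t\in(t_0+2D,t_0+5D]$, and let $y$ be a leader whose symbol it receives then. This leader is within distance $7$ of $x$, so it has not erred. By (P1), the \BEGIN\ of its current sweep reached $z$ at a time $t'\geq t-D>t_0$. At every time in $(t',t]$, $z$ receives from $y$ a symbol other than \BEGIN. If $z$ listens at such a time, then it receives no other symbol, and it also listened one round earlier. Going backwards from $t$, we see that the run of $z$ began at time $t'$ and consists exactly of the symbols of $y$. By (P4), the firing is proper.

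\emph{There is a claim.}
Slots that started by time $t_0$ are over by time $t_0+D$. So $x$ receives the whole sweep of the slot counted by $M'$, with no other symbol interfering, during $(t_0+2D+6,t_0+4D+6]$. If $x$ listens from its \BEGIN\ up to the first firing with exponent $0$, then $x$ claims. If it fails to listen at some point, then either it is no longer free, or a vertex of $N^+(x)$ claimed in one of the two previous rounds. (Recall that $\pre=1$ is always preceded by a claim.) All these claims occur at proper firings.

Let $q$ be the probability that $x$ is not free at time $t_0+5D$, and apply Lemma~\ref{lem:claims} with $W=5D-2$. We have shown that
\[
\lambda/5\leq q+\pi\leq3q+5D(\Delta+1)2^{-\sigma}.
\]
Hence $q\geq\lambda/100$, which proves~\eqref{eq:window}.
\end{proof}

\section{Stabilization Time of the Fading MIS Process}\label{sec:main}

\begin{lemma}\label{lem:progress}
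For any vertex $x$, w.o.p.\ $x$ is not free at time $6P$.
\end{lemma}

\begin{proof}
By a union bound, we may assume that the conclusions of Lemmas~\ref{lem:expire}, \ref{lem:elect} and~\ref{lem:noerr} hold, and that the event of Lemma~\ref{lem:fade} does not occur, for all vertices within distance $13$ of $x$ and all admissible times up to $7P$. Let $z$ be any vertex within distance $6$ of $x$.

\emph{Step 1: if $z$ is free at time $3P$, then it is covered at some time in $[3P-2L,3P+2L]$.}
Consider rule (E1) for $z$ at time $3P+1$. Either $z$ is covered at time $3P-5$, or some vertex within distance $2$ of $z$, possibly $z$ itself, is a contender at a time in $[3P-1,3P+1]$. In the second case the episode started in $[3P-L-1,3P+1]$. Lemma~\ref{lem:elect} gives a leader within distance $4$ of that vertex, and so within distance $6$ of $z$, in the required interval.

\emph{Step 2: at every time $t\in[3P+2L,7P]$, $z$ is covered or not free.}
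Suppose that $z$ is free and not covered at time $t$. By Step~1, there is a time $t_2\in(3P-2L,t]$ such that $z$ is covered at time $t_2-1$ but not at time $t_2$. It is free at time $t_2$. Let $t_1$ be the time of the last promotion within distance $6$ of $z$ before $t_2$. Terms end within $P$ rounds, so $t_1$ exists and $t_1\geq2P-2L$. For the same reason, every term within distance $7$ of $z$ that intersects $[t_1,t_2]$ started at time $P-2L\geq4L$ or later, and hence does not err. So the stopping time defined by $z$ and $t_1$ satisfies $\zeta>t_2$. This is the event of Lemma~\ref{lem:fade}, which we excluded.

\emph{Step 3: the leaders near $x$ disappear.}
By (E1), a vertex that starts an episode at time $t$ is free and not covered at time $t-6$. By Step~2, no vertex within distance $6$ of $x$ starts an episode in $[4P,7P]$. So none of them is promoted in $(4P+L,7P]$, and none is a leader at time $6P$. Thus $x$ is not covered at time $6P$, and by Step~2 it is not free.
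\end{proof}

\paragraph{Putting the Pieces Together.}
We can now prove Theorem~\ref{thm:main}. Stabilization with probability $1$ on every graph follows from Lemma~\ref{lem:output}(a) and~(c). For $d\leq\kappa^c$ we have $p(1-p)^d\geq p/4$, so after $O(\kappa^c\log n)$ rounds all free vertices are large, with probability at least $1-n^{-2}$. If there are no large vertices, we are done.

Otherwise, every later time can serve as time $0$ in the conventions of Section~\ref{sec:basic}. By Lemma~\ref{lem:progress}, a given vertex stays free for a further $6P$ rounds with probability at most $1/2$, whatever the past. So after $6P\lceil3\log n\rceil$ further rounds no vertex is free, except with probability $n^{-2}$. Finally $P\leq(\kappa\ln\Delta)^{O(1)}$, with an exponent that does not depend on $c$. Choosing $c$ at least as large as this exponent gives the bound $O((\kappa\log\Delta)^c\log n)$.\qed

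\appendix
\section*{APPENDIX}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:output}}\label{app:output}

(a) Suppose that $u,v\in I_t$ are adjacent. Then neither is in $I_{t-1}$, so at time $t-1$ each of them has $\pre=1$ or wins the lottery. They cannot both have $\pre=1$, since each would have claimed at time $t-2$ with no claiming neighbor. And a lottery winner has no neighbor that wins the lottery or has $\pre=1$. So $I_t$ is independent, and the rule for $\inn$ then gives $I_t\subseteq I_{t+1}$.

(b) At time $t+1$, $z$ has $\pre=1$ and has no neighbor in $I_{t+1}$. So $z\in I_{t+2}$.

(c) A vertex with $\pre=1$ at a time $t\geq2$ is not free from time $t+1$ on, so it has $\pre=0$ from time $t+2$ on. Thus, for a vertex $v$ of degree $d$, there are at most $2d$ times $t\geq2$ at which a neighbor has $\pre=1$. The bits $\pre$ and $\inn$ at time $t$ are determined before the bits $\lot$ of that time are drawn. So at every other time at which $v$ is free, it wins the lottery with conditional probability $p(1-p)^d$. It then joins the output set in the next round.\qed

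\subsection{Proof of Lemma~\ref{lem:timer}}\label{app:timer}

Whether a vertex performs a trial in a round is determined before the coin is flipped. We can therefore generate the execution after time $t$ by giving each neighbor of $v$ its own infinite sequence of independent $\kappa$-coins, to be used in order for the trials on the given bit. These sequences are the lists of the timer. By~\eqref{eq:sigma}, the timer is slow with probability at most
\[
\Delta(1-1/\kappa)^\sigma\leq\Delta e^{-\ln^2\Delta}.
\]
A list has no hit among its first $s$ entries with probability $(1-1/\kappa)^s\geq e^{-2s/\kappa}\geq\delta^{-1/2}$. A large vertex has at least $\delta$ neighbors, so its timer is fast with probability at most $(1-\delta^{-1/2})^\delta\leq e^{-\sqrt\delta}$.\qed

\section{Other Related Work}\label{app:related}

In the beeping model, Afek et al.~\cite{Beep} gave a self-stabilizing MIS algorithm with polylogarithmic running time, for vertices that know a polynomial upper bound on $n$ and keep counters that grow with it. Jeavons, Scott and Xu~\cite{JSX} obtained $O(\log n)$ rounds from a fixed initial state with no knowledge of the graph, and the algorithms of~\cite{GTZ} are self-stabilizing versions of theirs. With a degree bound, \cite{GTZ} is much faster than our process and needs only one channel; what Theorem~\ref{thm:all} improves is the number of states. That paper asks whether a fast self-stabilizing algorithm can do without any knowledge of the topology. Theorem~\ref{thm:regular} gives one for a constant number of channels, under its degree assumption.

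Turau~\cite{Turau} gave a self-stabilizing $O(\log n)$-round algorithm with states and messages of non-constant size. Irani and Luby~\cite{IL} obtain $O(\log n)$ rounds in dynamic networks, in an extension of the beeping model in which the number of channels is not bounded. Itkis and Levin~\cite{ItkisLevin} showed that very little memory per vertex suffices for general self-stabilizing computation when vertices can point to neighbors, in time polynomial in the diameter.

Several of our components have earlier relatives, besides those named in the overview. The propagation of beats with a refractory period in (E2) is that of the excitable media of Greenberg and Hastings~\cite{GH}. Hierarchies in which each clock drives a slower one are used in population protocols by Kosowski and Uzna\'nski~\cite{KU}. The winning event in Lemma~\ref{lem:elect} follows the basic lemmas of~\cite{GZ}, and the degree-halving argument is in the spirit of the analysis of Barenboim et al.~\cite{BEPS}. Halving transmission probabilities until one sender is heard alone goes back to the Decay protocol of Bar-Yehuda, Goldreich and Itai~\cite{BGI}. In our process the senders have no common start, and the halving also serves to ensure that no undecided vertex is left behind to create new senders.

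\small
\begin{thebibliography}{99}

\bibitem{Beep} Y.~Afek, N.~Alon, Z.~Bar-Joseph, A.~Cornejo, B.~Haeupler, and F.~Kuhn. Beeping a maximal independent set. \emph{Distributed Computing}, 26(4), 2013.

\bibitem{Fly} Y.~Afek, N.~Alon, O.~Barad, E.~Hornstein, N.~Barkai, and Z.~Bar-Joseph. A biological solution to a fundamental distributed computing problem. \emph{Science}, 331, 2011.

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J.~Algorithms}, 7(4), 1986.

\bibitem{AADFP} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer, and R.~Peralta. Computation in networks of passively mobile finite-state sensors. \emph{Distributed Computing}, 18(4), 2006.

\bibitem{AAE} D.~Angluin, J.~Aspnes, and D.~Eisenstat. Fast computation by population protocols with a leader. \emph{Distributed Computing}, 21(3), 2008.

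\bibitem{BGI} R.~Bar-Yehuda, O.~Goldreich, and A.~Itai. On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization. \emph{J.~Comput. Syst. Sci.}, 45(1), 1992.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J.~ACM}, 63(3), 2016.

\bibitem{BEL} L.~Brinker, Y.~Emek, and O.~Louidor. Self-stabilizing algorithms in the uniform port model. arXiv:2607.08244, 2026.

\bibitem{CK} A.~Cornejo and F.~Kuhn. Deploying wireless networks with beeps. In \emph{DISC}, 2010.

\bibitem{Dijkstra} E.~W. Dijkstra. Self-stabilizing systems in spite of distributed control. \emph{Commun. ACM}, 17(11), 1974.

\bibitem{EK} Y.~Emek and E.~Keren. A thin self-stabilizing asynchronous unison algorithm with applications to fault tolerant biological networks. In \emph{PODC}, 2021. arXiv:2102.12787.

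\bibitem{EW} Y.~Emek and R.~Wattenhofer. Stone age distributed computing. In \emph{PODC}, 2013.

\bibitem{GTZ} G.~Giakkoupis, V.~Turau, and I.~Ziccardi. Self-stabilizing MIS computation in the beeping model. In \emph{DISC}, 2024. arXiv:2405.04266.

\bibitem{GZ} G.~Giakkoupis and I.~Ziccardi. Distributed self-stabilizing MIS with few states and weak communication. In \emph{PODC}, 2023. arXiv:2301.05059.

\bibitem{GH} J.~M. Greenberg and S.~P. Hastings. Spatial patterns for discrete models of diffusion in excitable media. \emph{SIAM J. Appl. Math.}, 34(3), 1978.

\bibitem{IL} S.~Irani and M.~Luby. Singing a MIS. arXiv:2512.03311, 2025.

\bibitem{ItkisLevin} G.~Itkis and L.~Levin. Fast and lean self-stabilizing asynchronous protocols. In \emph{FOCS}, 1994.

\bibitem{JSX} P.~Jeavons, A.~Scott, and L.~Xu. Feedback from nature: Simple randomised distributed algorithms for maximal independent set selection and greedy colouring. \emph{Distributed Computing}, 29(5), 2016.

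\bibitem{KU} A.~Kosowski and P.~Uzna\'nski. Population protocols are fast. arXiv:1802.06872, 2018.

\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{MW} T.~Moscibroda and R.~Wattenhofer. Maximal independent sets in radio networks. In \emph{PODC}, 2005.

\bibitem{Turau} V.~Turau. Making randomized algorithms self-stabilizing. In \emph{SIROCCO}, 2019.

\end{thebibliography}

\end{document}
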